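# A short proof of the Sporre–Forsgren characterization of the limit point of the central path

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear semidefinite program with linearly independent constraints and strictly feasible primal and dual problems, Sporre and Forsgren showed that the primal limit of the central path is the unique solution to an analytic center problem with a convex correction term. Strict complementarity is not required. We give a short proof of their theorem in full. A single trace identity supplies both the boundedness of the correction and the optimality condition of the limit problem, so no auxiliary optimization problems and no estimates of off-diagonal blocks are needed. The same identity shows that the correction vanishes under strict complementarity.

**Key words.** Semidefinite programming, central path, analytic center, Schur complement.

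**AMS subject classifications.** 90C22, 90C51, 65K05.

## 1. Introduction

Let $C,A^{(1)},\dots,A^{(m)}$ be symmetric $n\times n$ matrices and let $b\in\mathbb R^m$. These data define the semidefinite program

$$
\begin{array}{ll}
\underset{X\in\mathcal S^n_+}{\text{minimize}} & \operatorname{trace}(CX)\\
\text{subject to} & \operatorname{trace}(A^{(i)}X)=b_i,\quad i=1,\dots,m,
\end{array}
\tag{1.1}
$$

and its dual

$$
\begin{array}{ll}
\underset{y\in\mathbb R^m,\ S\in\mathcal S^n_+}{\text{maximize}} & b^Ty\\
\text{subject to} & \sum_{i=1}^m y_iA^{(i)}+S=C.
\end{array}
\tag{1.2}
$$

Here $\mathcal S^n_+$ is the cone of symmetric positive semidefinite matrices of order $n$, and $\mathcal S^n_{++}$ will denote its interior. Our hypotheses are those of Sporre and Forsgren [10].

**Assumption 1.** *No nontrivial linear combination of $A^{(1)},\dots,A^{(m)}$ is zero.*

**Assumption 2.** *Problems (1.1) and (1.2) have feasible points with $X\in\mathcal S^n_{++}$ and $S\in\mathcal S^n_{++}$, respectively.*

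Under these assumptions, for each $\mu>0$ the equations

$$\sum_{i=1}^m y_iA^{(i)}+S=C,\tag{1.3a}$$

$$\operatorname{trace}(A^{(i)}X)=b_i,\quad i=1,\dots,m,\tag{1.3b}$$

$$XS=\mu I\tag{1.3c}$$

have exactly one solution $(X(\mu),y(\mu),S(\mu))$ in $\mathcal S^n_{++}\times\mathbb R^m\times\mathcal S^n_{++}$; see Kojima, Shindoh and Hara [8, Thm. 3.1]. These solutions form the central path. The path has a limit $(\bar X,\bar y,\bar S)$ as $\mu\to0^+$; see Halická, de Klerk and Roos [6, Thm. A.3]. By continuity, the limit is feasible for (1.1) and (1.2), and $\bar X\bar S=\bar S\bar X=0$. As in [10], existence and convergence of the path are part of the setting. The question is which optimal solution the path selects.

For linear programs the answer is the analytic center of the optimal set; see, e.g., Adler and Monteiro [1]. The same holds for semidefinite programs under strict complementarity, that is, when $\operatorname{rank}\bar X+\operatorname{rank}\bar S=n$; see Luo, Sturm and Zhang [9, Lemma 3.4] and de Klerk [4, Thm. 2.3.2]. Goldfarb and Scheinberg [5] stated this result without strict complementarity, but a counterexample was given in [6].

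Sporre and Forsgren [10, Thm. 2.1] obtained a characterization valid in general by adding a convex term to the analytic center objective. Halická, de Klerk and Roos [7] gave a different one, describing the limit as the analytic center of a subset of the optimal set. Da Cruz Neto, Ferreira and Monteiro [3] characterized the limit by a barrier problem when the degenerate diagonal blocks of the path are $O(\sqrt\mu)$.

The only earlier proof of the Sporre–Forsgren theorem that we know is the original one. It uses four lemmas and three auxiliary optimization problems. The correction term is bounded through order estimates for blocks of $X(\mu)$ and $S(\mu)$ and their products, and the limit is taken by comparing feasible regions that vary with $\mu$.

Our proof rests on one observation: *along the path, the negative gradient of the corrected objective is a diagonal block of $S(\mu)/\mu$.* This block is already orthogonal to the feasible directions of the limit problem for every $\mu>0$, and the identity that shows this also bounds the block.

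The tools are standard. They are block inversion and the orthogonality of primal and dual feasible directions. The latter is used in [9, Lemma 3.2] and [10, Lemma 2.4] to bound the same block. The closest related work is [7], which, as we recall it, also studies the limit of this scaled block in deriving its criterion for strict complementarity. Our contribution is the direct derivation of the theorem of [10]. We claim no priority for the tools or for the corollaries.

Section 2 contains the proof. Section 3 illustrates it on the example of Section 1.2, Section 4 treats strict complementarity, and Section 5 compares the two proofs.

### 1.1. Notation

Let $p=\operatorname{rank}\bar X$, and let $Q=(Q_1\ \ Q_b)$ be any orthogonal matrix such that the $p$ columns of $Q_1$ span the range of $\bar X$. For a symmetric $n\times n$ matrix $Y$, put $Y_{ij}=Q_i^TYQ_j$ for $i,j\in\{1,b\}$. Then

$$
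\bar X=Q_1\bar X_{11}Q_1^T,\qquad \bar X_{11}\in\mathcal S^p_{++},\qquad \bar SQ_1=0.
\tag{1.4}
$$

The matrix $(Q_1\ \ Q_2\ \ Q_3)$ of [10] is one such choice, with $Q_b=(Q_2\ \ Q_3)$. We also write

$$
\mathcal F=\{U\in\mathcal S^p_{++}:\operatorname{trace}(A^{(i)}_{11}U)=b_i,\ i=1,\dots,m\}.
$$

Feasibility of $\bar X$ and (1.4) give $\bar X_{11}\in\mathcal F$. If $p=0$, then $\bar X=0$ and there is nothing to characterize, so we take $p\ge1$. If $p=n$, products involving the empty block $b$ are read as zero.

### 1.2. An example without strict complementarity

The counterexample of Halická, de Klerk and Roos [6] is

$$
\begin{array}{ll}
\underset{X\in\mathcal S^4_+}{\text{minimize}} & x_{44}\\
\text{subject to} & x_{11}+x_{22}=1,\quad x_{33}+2x_{24}=0,\quad x_{44}+2x_{23}=0,\quad x_{34}=0,
\end{array}
\tag{1.5}
$$

where lower-case letters denote matrix entries. They show that $\bar X=\operatorname{diag}(2/5,3/5,0,0)$. Thus $p=2$, we may take $Q=I$, and $\mathcal F$ consists of the positive definite $2\times2$ matrices of trace one. The analytic center, which maximizes $\ln\det U$ over $\mathcal F$, is $\operatorname{diag}(1/2,1/2)$ and differs from $\bar X_{11}$.

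## 2. Direct derivation of the limit problem

The correction term is built from the following matrix, introduced in [10, Def. 2.1].

**Definition 2.1.** *For $\mu>0$ and $X=X(\mu)$, set*

$$
M(\mu)=X_{1b}\left(X_{bb}-X_{b1}X_{11}^{-1}X_{1b}\right)^{-1}X_{b1}.
$$

The matrix in parentheses is a Schur complement in the positive definite matrix $Q^TXQ$. It is therefore positive definite, and $M(\mu)\in\mathcal S^p_+$. The next lemma gives the identity on which the proof depends.

**Lemma 2.1.** *Under Assumptions 1 and 2, for every $\mu>0$ the positive definite matrix*

$$
Z(\mu)=X_{11}(\mu)^{-1}+X_{11}(\mu)^{-1}M(\mu)X_{11}(\mu)^{-1}
\tag{2.1}
$$

*equals $S_{11}(\mu)/\mu$ and satisfies*

$$
\operatorname{trace}(Z(\mu)U)=n-\frac{\operatorname{trace}(X(\mu)\bar S)}{\mu}\qquad\text{for all }U\in\mathcal F.
\tag{2.2}
$$

**Proof.** We omit the argument $\mu$. By the block inversion formula, (2.1) is the leading $p\times p$ block of $(Q^TXQ)^{-1}$. This inverse is $Q^TSQ/\mu$ by (1.3c), so $Z=S_{11}/\mu$.

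For $U\in\mathcal F$, both $X$ and $Q_1UQ_1^T$ satisfy (1.3b). By (1.3a), $S-\bar S$ is a linear combination of the matrices $A^{(i)}$. Hence

$$
0=\operatorname{trace}\big((X-Q_1UQ_1^T)(S-\bar S)\big)
=n\mu-\operatorname{trace}(X\bar S)-\operatorname{trace}(S_{11}U),
$$

where the expansion uses $XS=\mu I$ and $\bar SQ_1=0$. Dividing by $\mu$ gives (2.2). ∎

The right-hand side of (2.2) is at most $n$, and it does not depend on $U$. These two facts yield the two assertions of the theorem, which are Lemma 2.4 and Theorem 2.1 of [10].

**Theorem 2.1 (Sporre and Forsgren).** *Under Assumptions 1 and 2, $M(\mu)$ is bounded as $\mu\to0^+$, so there are positive sequences $\mu_k\to0$ along which it converges. For any such sequence, with $M_0=\lim_{k\to\infty}M(\mu_k)$, the problem*

$$
\begin{array}{ll}
\underset{U\in\mathcal S^p_{++}}{\text{minimize}} & f(U)=-\ln\det U+\operatorname{trace}(M_0U^{-1})\\
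\text{subject to} & \operatorname{trace}(A^{(i)}_{11}U)=b_i,\quad i=1,\dots,m,
\end{array}
\tag{2.3}
$$

*is convex, and its unique optimal solution is $\bar X_{11}$, where $\bar X=Q_1\bar X_{11}Q_1^T$.*

**Proof.** Write $V=\bar X_{11}\in\mathcal F$, and let $\alpha>0$ be its smallest eigenvalue. By (2.2),

$$
\alpha\operatorname{trace}Z(\mu)\le\operatorname{trace}(Z(\mu)V)\le n.
$$

Thus the positive definite matrix $Z(\mu)$ is bounded. Since $X_{11}(\mu)\to V$, the matrix $M(\mu)=X_{11}(\mu)Z(\mu)X_{11}(\mu)-X_{11}(\mu)$ is bounded as $\mu\to0^+$.

Again by (2.2), $\operatorname{trace}(Z(\mu_k)(U-V))=0$ for every $U\in\mathcal F$. Letting $k\to\infty$ and using (2.1), we obtain

$$
\operatorname{trace}\big((V^{-1}+V^{-1}M_0V^{-1})(U-V)\big)=0\qquad\text{for all }U\in\mathcal F.
\tag{2.4}
$$

This is the first-order optimality condition for (2.3) at $V$.

Only the standard fact that $f$ is strictly convex remains, and we verify it directly. For distinct $U,W\in\mathcal S^p_{++}$, the eigenvalues $\lambda_j$ of $W^{-1/2}UW^{-1/2}$ are positive and not all equal to one. We have

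$$
\begin{aligned}
-\ln\det U+\ln\det W+\operatorname{trace}(W^{-1}(U-W))&=\sum_{j=1}^p(\lambda_j-1-\ln\lambda_j)>0,\\
U^{-1}-W^{-1}+W^{-1}(U-W)W^{-1}&=(U^{-1}-W^{-1})U(U^{-1}-W^{-1})\in\mathcal S^p_+.
\end{aligned}
$$

Multiply the second line by $M_0\in\mathcal S^p_+$, take the trace, and add the first line. The result is

$$
f(U)>f(W)-\operatorname{trace}\big((W^{-1}+W^{-1}M_0W^{-1})(U-W)\big).
$$

So $f$ has a strictly supporting affine function at every $W$, and is strictly convex. For $W=V$, this inequality and (2.4) give $f(U)>f(V)$ for all $U\in\mathcal F\setminus\{V\}$. ∎

Convergence of the whole path served only to define $\bar X$ and $\bar S$. The same argument applies to any accumulation point of the path as $\mu\to0^+$, with $\mu$ restricted to a sequence along which the path tends to that point.

Sporre and Forsgren [10, Sec. 5] ask whether $M(\mu)$ itself converges. The theorem does not need this, but it follows from the semialgebraic argument that is known for the path itself; see Basu and Mohammad-Nezhad [2, Sec. 1]. The argument uses two facts from van den Dries [11, Chaps. 2 and 3]. Coordinate projections of semialgebraic sets are semialgebraic, and a real function on $(0,\infty)$ with semialgebraic graph is monotone on some interval $(0,\varepsilon)$.

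**Corollary 2.1.** *Under Assumptions 1 and 2, $M(\mu)$ converges as $\mu\to0^+$. Hence $M_0$ does not depend on the sequence $\{\mu_k\}$.*

**Proof.** The set of points $(\mu,X(\mu),y(\mu),S(\mu),M(\mu))$ with $\mu>0$ is semialgebraic. Indeed, by Lemma 2.1 it is described by (1.3), the equation $\mu(M+X_{11})=X_{11}S_{11}X_{11}$, and positivity of $\mu$ and of the leading principal minors of $X$ and $S$. By projection, each entry of $M(\mu)$ has a semialgebraic graph and is therefore monotone near zero. It is bounded there by Theorem 2.1, so it converges. ∎

## 3. The example of Section 1.2 revisited

For problem (1.5), the matrix $M_0$ was found numerically in [10]. Lemma 2.1 gives it exactly.

Every dual feasible $S$ has $s_{11}=s_{22}$ and $s_{12}=s_{13}=s_{14}=0$. On the path, (1.3c) therefore gives $x_{11}s_{11}=\mu$, so $Z(\mu)=I/x_{11}(\mu)\to\frac52I$. By (2.1),

$$
M_0=\tfrac52\bar X_{11}^2-\bar X_{11}=\operatorname{diag}(0,3/10).
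$$

The example also shows what the correction does. The matrices orthogonal to all feasible directions of $\mathcal F$ are the multiples of $I$. The matrix $\bar X_{11}^{-1}=\operatorname{diag}(5/2,5/3)$ is not one of them, which is why $\bar X_{11}$ is not the analytic center. Adding $\bar X_{11}^{-1}M_0\bar X_{11}^{-1}=\operatorname{diag}(0,5/6)$ gives $\frac52I$, as (2.4) requires.

## 4. The case of strict complementarity

In [10, Cor. 4.1], the vanishing of $M_0$ under strict complementarity is deduced from an $o(\sqrt\mu)$ estimate of Luo, Sturm and Zhang [9, Lemma 3.3]. Identity (2.2) makes that estimate unnecessary and also bounds $M_0$ in general.

**Corollary 4.1.** *Under Assumptions 1 and 2, with $M_0$ as in Theorem 2.1,*

$$
\operatorname{trace}(\bar X_{11}^{-1}M_0)\le n-\operatorname{rank}\bar X-\operatorname{rank}\bar S.
\tag{4.1}
$$

*If in addition strict complementarity holds, then $M_0=0$ and $\bar X_{11}$ is the unique maximizer of $\ln\det U$ over $\mathcal F$.*

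**Proof.** Let $r=\operatorname{rank}\bar S$, and write $\bar S=\sum_{j=1}^r\sigma_jv_jv_j^T$ with $\sigma_j>0$ and orthonormal vectors $v_j$. By (1.3c) and the Cauchy–Schwarz inequality,

$$
\frac{\operatorname{trace}(X(\mu)\bar S)}{\mu}
=\sum_{j=1}^r\sigma_j\,v_j^TS(\mu)^{-1}v_j
\ge\sum_{j=1}^r\frac{\sigma_j}{v_j^TS(\mu)v_j}.
$$

The last sum tends to $r$ as $\mu\to0^+$. Put $U=\bar X_{11}$ and $\mu=\mu_k$ in (2.2), and let $k\to\infty$. This gives $p+\operatorname{trace}(\bar X_{11}^{-1}M_0)\le n-r$, which is (4.1).

If $p+r=n$, then (4.1) forces $M_0=0$, because $\bar X_{11}^{-1}$ is positive definite and $M_0$ is positive semidefinite. The last assertion now follows from Theorem 2.1. ∎

## 5. Summary and discussion

We have proved the theorem of Sporre and Forsgren under its original hypotheses, together with the boundedness statement that makes $M_0$ exist.

The saving comes from the choice of block in $X(\mu)^{-1}=S(\mu)/\mu$. The original proof reads off the trailing block and obtains $M=X_{1b}S_{bb}X_{b1}/\mu$. Bounding this expression leads to a three-way partition and to estimates of mixed products, and optimality then needs a separate argument. The leading block gives instead

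$$
X_{11}^{-1}MX_{11}^{-1}=(X^{-1})_{11}-(X_{11})^{-1}.
$$

The correction thus measures the difference between a block of the inverse and the inverse of that block. The central path equations control the former, while the optimality condition for the analytic center involves the latter. In this form, boundedness and optimality both follow from (2.2).

A reader comparing formulas should note that $U^{-1}M(\mu)U^{-1}$ is printed with a plus sign in equations (2.8) and (2.12) of [10], whereas it enters the gradient with a minus sign. The same slip occurs in both equations and does not affect the theorem.

## References

[1] I. Adler and R. D. C. Monteiro. Limiting behavior of the affine scaling continuous trajectories for linear programming problems. *Math. Program.*, 50:29–51, 1991.

[2] S. Basu and A. Mohammad-Nezhad. On the central path of semidefinite optimization: Degree and worst-case convergence rate. arXiv:2105.06630, 2021.

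[3] J. X. da Cruz Neto, O. P. Ferreira, and R. D. C. Monteiro. Asymptotic behavior of the central path for a special class of degenerate SDP problems. *Math. Program.*, 103:487–514, 2005.

[4] E. de Klerk. *Interior Point Methods for Semidefinite Programming*. PhD thesis, Technische Universiteit Delft, 1997.

[5] D. Goldfarb and K. Scheinberg. Interior point trajectories in semidefinite programming. *SIAM J. Optim.*, 8:871–886, 1998.

[6] M. Halická, E. de Klerk, and C. Roos. On the convergence of the central path in semidefinite optimization. *SIAM J. Optim.*, 12:1090–1099, 2002.

[7] M. Halická, E. de Klerk, and C. Roos. Limiting behavior of the central path in semidefinite optimization. *Optim. Methods Softw.*, 20:99–113, 2005.

[8] M. Kojima, S. Shindoh, and S. Hara. Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. *SIAM J. Optim.*, 7:86–125, 1997.

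[9] Z.-Q. Luo, J. F. Sturm, and S. Zhang. Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. *SIAM J. Optim.*, 8:59–81, 1998.

[10] G. Sporre and A. Forsgren. Characterization of the limit point of the central path in semidefinite programming. Technical Report TRITA-MAT-2002-OS12, Department of Mathematics, Royal Institute of Technology, Stockholm, 2002.

[11] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, Cambridge, 1998.
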